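# SAWTOOTH WATERMARKS: THE EXACT KL PRICE OF MULTI-BIT RECOVERY UNDER WORST-CASE EDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-bit watermark supports attribution only if editing a few tokens cannot replace its message with another. We determine the distortion needed to guarantee this against an editor who knows the key and has unlimited computation. Consider $L$ bits, $T$ tokens and $k$ substitutions, with $L\to\infty$ and $L+k=o(T)$. For independent high-entropy tokens, the least cumulative KL divergence is asymptotically

$$\Big(\sqrt{L\ln 2}+k\sqrt{6/T}\Big)^2 .$$

Thus protection against $o(\sqrt{LT})$ worst-case substitutions is free to first order. For arbitrary autoregressive models with average token diversity $\theta$, this quantity divided by $\theta$ is attained by an online encoder and a model-independent decoder. It is minimax optimal for large vocabularies when $L=o(k)$. The construction scores tokens with shifted sawtooth functions. The matching lower bound follows from a sharp packing inequality for exponentially many sets in a product space. We also give a polynomial-time decoder that loses a factor of at most 2.62 in the budget, and show that local payload windows can lose an unbounded factor.

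## 1 INTRODUCTION

Watermarks for large language models (LLMs) bias generation so that a keyed decoder can recognize the resulting text (Kirchenbauer et al., 2023). Multi-bit watermarks also carry a payload, such as a user identifier (Yoo et al., 2024; Qu et al., 2024). A successful attack on such a watermark can blame another user (Batorski et al., 2026b). Secrecy of the key is a fragile defense, since watermark rules can be learned from outputs (Jovanović et al., 2024) and public verification requires releasing the decoder.

`TrellisMark` (Anonymous, 2026) suggests a defense that needs no secrecy. Its encoder tracks the score margin between the embedded payload and its strongest competitors, and spends a cumulative KL budget to push that margin toward a target. The margin is used there to guide allocation. It is also a certificate, because an edit can reduce it by only a bounded amount. However, the recovery theorem of that paper assumes a margin condition, and does not say what margin a budget can buy. This leaves a basic question: *how much KL divergence is needed to embed $L$ bits so that no $k$ edits can change the decoded message?*

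We answer this question to first order when the distortion per token is small. The answer is

$$B_\star=\Big(\sqrt{L\ln2}+k\sqrt{6/T}\Big)^2. \tag{1}$$

Our construction places tokens on a circle and gives each payload a shifted copy of a sawtooth function. The difference of two such copies takes only two values. An edit therefore moves a score difference by at most the range of one score, where independent scores would allow twice that amount.

The lower bound must handle every decoder and every adaptive encoder. The texts certified for different payloads form $2^L$ well-separated sets with no other structure. We erase a small fraction of the tokens in a way that moves a chosen part of the watermark signal into the erased positions. Many payloads then share the same partially erased text, and each can be approximately completed by filling its blanks independently. Averaging over these completions yields (1).

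Our contributions are as follows:

- We give an online watermark that attains $B_\star/\theta$ for every autoregressive model with average token diversity $\theta$. No stationarity or margin assumption is needed (Theorem 1).
- We give a polynomial-time variant. It is asymptotically optimal when $k\ll\sqrt{LT}$ or $k\gg\sqrt{LT}$, and within a factor of 2.62 otherwise (Theorem 2).
- We prove a sharp multi-set packing inequality (Theorem 3) and deduce the matching lower bounds (Theorem 4).
- We show that scoring each position against only $w$ of $N$ payload symbols raises the cost of robustness by a factor of order at least $(N/w)^2$ (Proposition 5).

## 2 RELATED WORK

**Limits of Multi-bit Watermarking.** Gilani et al. (2026) and Guo et al. (2026) derive capacities for stochastic models of generation. Kim et al. (2026) bound the rate under per-key divergence constraints. He et al. (2026) and Huang et al. (2026) optimize error probabilities under false-alarm constraints. Gloaguen et al. (2026), like `TrellisMark`, adapt the encoder to the decoder's state. To our knowledge, no earlier result determines the joint trade-off among payload, KL divergence and worst-case edits.

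**Provable Robustness.** Zhao et al. (2023) bound the effect of arbitrary edits on a zero-bit score. Qu et al. (2024) use Reed–Solomon codes to obtain probabilistic multi-bit guarantees. Pseudorandom codes (Christ & Gunn, 2024) and their limits (Francati et al., 2025) concern secret decoding keys. CertMark (Batorski et al., 2026a) certifies the probability of a wrong decoding, whereas our certificate covers every edited text. Attackers who know the decoder were studied in classical information embedding by Chen & Wornell (2001) and, through centered codes, by Bassalygo & Pinsker (1999).

**Circular Encodings.** Cyclic shifts and circle-valued keys appear in Fernandez et al. (2023), Gilani et al. (2026) and Jiang et al. (2026). Our linear reweighting has the form of one binary tournament layer of Dathathri et al. (2024). What we add is the sensitivity property of the sawtooth score and the proof that it is optimal.

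**Concentration and Packing.** Concentration of measure limits adversarial robustness (Mahloujifar et al., 2019). Single-set isoperimetry (Harper, 1966), applied to disjoint neighborhoods of the decoding sets, gives only 2 in place of the 6 in (1). Gozlan & Herry (2018) prove multi-set bounds in terms of eigenvalues. Our proof follows the outline of the Elias–Bassalygo bound (Bassalygo, 1965): find a center close to many codewords, then apply the averaging of Plotkin (1960). The new step is a notion of center that works when the codewords are arbitrary large sets.

## 3 PROBLEM FORMULATION

A language model over a finite vocabulary $\mathcal V$ assigns a next-token distribution $p_t$ to each prefix. Its *diversity* at step $t$ is

$$\theta_t=1-\sum_y p_t(y)^2,$$

the probability that two independent samples differ. The encoder receives a random key $\kappa$, drawn independently of the model, and a uniform payload $m\in\{0,1\}^L$. It samples $Y_t\sim q_t$ for $t=1,\dots,T$. As in `TrellisMark`, it must satisfy

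$$\sum_{t=1}^T D(q_t\|p_t)\le B \tag{2}$$

on every trajectory, where $D$ is KL divergence in nats. By the chain rule, the law $Q$ of the text for any key and payload then satisfies $D(Q\|P)\le B$, where $P$ is the unwatermarked law.

Let $d$ denote Hamming distance. The text $Y$ is ***$k$-certified*** if

$$\mathrm{Dec}_\kappa(Y')=m\quad\text{for every }Y'\in\mathcal V^T\text{ with }d(Y,Y')\le k .$$

Write $K=L\ln2$. All asymptotic statements refer to sequences with

$$L\to\infty,\qquad k\ge1,\qquad L+k=o(T).$$

In particular $B_\star=o(T)$. The model and vocabulary may vary along the sequence.

Fix $\theta\in(0,1)$. A scheme is ***$\theta$-universal*** if it has three properties:

1. The distribution $q_t$ depends only on $\kappa$, $m$, $Y_{<t}$ and $p_1,\dots,p_t$, and (2) holds for every model.
2. The decoder does not depend on the model.
3. Uniformly over models, $\Pr\big[\sum_t\theta_t\ge\theta T\text{ and }Y\text{ is not }k\text{-certified}\big]\to0$.

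## 4 SAWTOOTH EMBEDDING AND RECOVERY

### 4.1 Sawtooth Scores

We represent the payload by a codeword $(c_1,\dots,c_N)\in\Sigma^N$. The optimal scheme takes $N=1$, $\Sigma=\{0,1\}^L$ and $c_1=m$. Larger $N$ will give faster decoding.

We use the random-key model. For each step $t$, the key supplies a block $J_t\in[N]$, a phase $\chi_t(y)\in[0,1)$ for each token, and a phase $\psi_t(c)\in[0,1)$ for each $c\in\Sigma$. All are independent and uniform. Let $f(x)=x-\lfloor x\rfloor-\tfrac12$. The score of symbol $c$ in block $j$ is

$$S_j(c)=\sum_{t:J_t=j}f\big(\chi_t(Y_t)+\psi_t(c)\big). \tag{3}$$

**Lemma 1 (Unit sensitivity).** *For every key, one substitution affects a single block $j$ and changes each difference $S_j(c)-S_j(c')$ by at most 1.*

*Proof.* For fixed $a,b$, the number $f(x+a)-f(x+b)$ lies in $(-1,1)$ and is congruent to $a-b$ modulo 1. As $x$ varies, it therefore takes at most two values, and these differ by 1. ∎

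### 4.2 Watermark Embedding

At step $t$, put $h_t(y)=f(\chi_t(y)+\psi_t(c_{J_t}))$. Let $\bar h_t$ and $\sigma_t^2$ be its mean and variance under $p_t$. Choose $\delta\in(0,1)$ so that $\delta^2\theta T=24(1-\delta)B$. The encoder samples from

$$q_t(y)=p_t(y)\big(1+\delta\,\iota_t\,(h_t(y)-\bar h_t)\big),\qquad 
\iota_t=\mathbf 1\Big\{\sum_{\tau<t}\iota_\tau\sigma_\tau^2\le\frac{\theta T}{12}-1\Big\}. \tag{4}$$

Thus the strength is constant until a stopping rule switches it off. Appendix A shows that this rule enforces (2).

### 4.3 Message Recovery

For $N=1$, the decoder returns the payload with the highest score.

**Theorem 1 (Certified recovery).** *Fix $\theta,\eta\in(0,1)$. With $N=1$ and $B=(1+\eta)^2B_\star/\theta$, the sawtooth scheme is $\theta$-universal.*

The true score is about $\sqrt{\theta BT/6}$ and the best competing score is about $\sqrt{KT/6}$. By Lemma 1, their difference is a certified radius.

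The constant 6 is the squared sensitivity divided by twice the variance of a score. The same ratio is 8 for red–green scores, $32/3$ for one four-color matching head, and 24 for independent uniform scores.

**Polynomial-time decoding.** To avoid enumerating $2^L$ payloads, we take $(c_1,\dots,c_N)$ from a Reed–Solomon code of relative distance about $\rho$. The block margins serve as reliabilities in the generalized minimum distance decoder of Forney (1966).

**Theorem 2 (Efficient certified recovery).** *Fix $\theta,\eta,\rho\in(0,1)$. There is a $\theta$-universal scheme with*

$$B=\frac{(1+\eta)^2}{\theta}\left(\sqrt{\frac{K}{1-\rho}}+\frac k\rho\sqrt{\frac6T}\right)^2$$

*whose decoder uses $O(TL)$ score evaluations and $\mathrm{poly}(L)$ further operations.*

For $\rho=(\sqrt5-1)/2$, the squared bracket is less than $2.62\,B_\star$. Its ratio to $B_\star$ approaches 1 by taking $\rho$ small when $k\ll\sqrt{LT}$, and $\rho$ close to 1 when $k\gg\sqrt{LT}$. Appendix A extends both theorems to insertions and deletions, with a loss that depends on the hashed context width.

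## 5 MATCHING LOWER BOUNDS

### 5.1 A Packing Inequality for Product Spaces

Texts certified for different payloads are more than $2k$ apart. The KL budget forces each set of certified texts to have probability at least about $e^{-B}$. The next theorem limits how many such sets can coexist.

**Theorem 3 (Multi-set packing).** *Let $P$ be any product distribution on $\mathcal V^T$. Let $0<\varepsilon\le1/100$, $K\ge\varepsilon^{-4}$ and $B\le\varepsilon^{12}T$. Suppose that at least $e^K$ sets, each of probability at least $e^{-B}$, are pairwise at Hamming distance at least $\Delta\ge1$. Then*

$$\Delta\le\sqrt{\frac{2T}{3}}\big(\sqrt B-\sqrt K\big)+300\,\varepsilon\sqrt{BT}. \tag{5}$$

The proof is in Appendix B. For large uniform alphabets, the certified sets of Theorem 1 attain the leading term at every fixed ratio $K/B<1$.

### 5.2 The Exact Price

**Theorem 4 (Optimal KL budget).**

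*(a) Let $P$ be a product distribution. Suppose that $D(Q\|P)\le B$ for every key and payload, and that the text is $k$-certified with probability $1-o(1)$. Then*

$$B\ge(1-o(1))B_\star .$$

*If also $\max_{t,y}p_t(y)\to0$, then $(1+\eta)B_\star$ suffices for every fixed $\eta>0$.*

*(b) Suppose that $|\mathcal V|\to\infty$ and $L=o(k)$. Then every $\theta$-universal scheme has*

$$B\ge(1-o(1))B_\star/\theta,$$

*and $(1+\eta)B_\star/\theta$ suffices for every fixed $\eta>0$.*

Part (a) allows the encoder to look ahead and the decoder to know the model. Part (b) shows that the factor $1/\theta$ cannot be removed from Theorem 1. Its hypothesis $L=o(k)$ covers the whole transition region $k\asymp\sqrt{LT}$, since $L=o(T)$. Both parts are proved in Appendix C.

## 6 CONSEQUENCES FOR ALLOCATION AND COUPLING

**Online Strength Allocation.** Theorem 4 covers every policy that adapts the strength or the direction of the watermark to the decoder's state. The encoder (4) never reads that state, yet it meets the bound. In these settings, allocation can improve lower-order terms or compensate for a weaker decoder, but it cannot lower the leading term.

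**Local Coupling.** Split the payload into $N$ symbols. Call a decoder *$w$-local* if it maximizes a score $\sum_t\Phi_t(m,Y_t)$ in which, for each key, every $\Phi_t$ depends on at most $w$ symbols of $m$. Ties are broken by a fixed order. This class contains the `TrellisMark` decoder when its key is indexed by position.

**Proposition 5 (Cost of locality).** *Under the hypotheses of the lower bound in Theorem 4(a), a $w$-local decoder requires*

$$B\ge(2-o(1))\,\frac{N^2}{w^2}\,\frac{k^2}{T}.$$

When $w\ll N$, the short windows that make Viterbi decoding fast therefore make certification expensive, whatever encoder is used. Theorem 2 avoids this cost through a global outer code.

## 7 CONCLUSION

We determined the first-order trade-off among payload length, KL divergence and worst-case substitutions, and showed that a sawtooth score attains it. The results are asymptotic, and the error term in (5) is too large to be informative at typical text lengths. Three questions remain open: the exact constant for insertions and deletions, the trade-off when the distortion per token does not vanish, and whether polynomial-time decoding can attain (1) when $k\asymp\sqrt{LT}$.

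## A RECOVERY ANALYSIS

**Notation.** For a distribution $q=p(1+u)$, write $\|u\|^2=\mathbb E_pu^2$. The base distribution is $p_t$ when $u$ carries the index $t$. We have $D(q\|p)=\mathbb E_p\varphi(u)\le\|u\|^2$, where $\varphi(u)=(1+u)\ln(1+u)-u$. Since $\varphi(0)=\varphi'(0)=0$ and $\varphi''(u)=1/(1+u)$,

$$\varphi(u)\ge\frac{u^2}{2(1+|u|)}\quad(u\ge-1),\qquad\varphi(u)\le\frac{u^2}{2(1-|u|)}\quad(|u|<1). \tag{6}$$

**The budget.** In (4), $|h_t-\bar h_t|\le1$ and $\sigma_t^2\le1$. The stopping rule gives $\sum_t\iota_t\sigma_t^2\le\theta T/12$. By (6), on every trajectory,

$$\sum_tD(q_t\|p_t)\le\frac{\delta^2}{2(1-\delta)}\cdot\frac{\theta T}{12}=B.$$

**Lemma 2 (Block margins).** *Fix $\xi\in(0,1)$. Suppose that $K_0=\ln|\Sigma|\to\infty$ and $NK_0\le B=o(T)$. Put*

$$\mu=\frac1N\sqrt{\frac T6}\Big[(1-\xi)\sqrt{\theta B}-(1+\xi)\sqrt{NK_0}\Big].$$

*Call block $j$ good if $S_j(c_j)-S_j(c)\ge\mu$ for all $c\ne c_j$. Then, uniformly over models, codewords and $j$,*

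$$\Pr\Big[\sum_t\theta_t\ge\theta T\text{ and block }j\text{ is not good}\Big]\to0.$$

*Proof.* Let $\mathcal F_t$ be generated by $Y_{\le t}$ and the key entries of steps up to $t$. Given $\mathcal F_{t-1}$ and $J_t$, the values $h_t(y)$ are independent and uniform on $[-\frac12,\frac12)$. The mean of $h_t$ under $q_t$ is $\bar h_t+\delta\iota_t\sigma_t^2$. Hence

$$\mathbb E[\sigma_t^2\mid\mathcal F_{t-1},J_t]=\frac{\theta_t}{12},\qquad
\mathbb E[h_t(Y_t)\mid\mathcal F_{t-1},J_t]=\frac{\delta\iota_t\theta_t}{12}. \tag{7}$$

*Active diversity.* The martingale $\sum_t\iota_t(\sigma_t^2-\theta_t/12)$ has variance at most $T$, so it is at most $T^{2/3}$ with probability $1-o(1)$. Suppose that this holds and that $\sum_t\theta_t\ge\theta T$. If every $\iota_t$ equals 1, then $\sum_t\iota_t\theta_t\ge\theta T$. Otherwise $\sum_t\iota_t\sigma_t^2>\theta T/12-1$. In both cases,

$$\sum_t\iota_t\theta_t\ge(1-o(1))\theta T.$$

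*The true score.* By (7), $S_j(c_j)$ equals $\frac{\delta}{12N}\sum_t\iota_t\theta_t$ plus a martingale of variance at most $T/N$. Since $B=o(T)$, we have $\delta=(1+o(1))\sqrt{24B/(\theta T)}$. The first term is thus at least $(1-o(1))N^{-1}\sqrt{\theta BT/6}$. Its ratio to $\sqrt{T/N}$ diverges because $B/N\ge K_0$. By Chebyshev's inequality, outside an additional event of probability $o(1)$,

$$S_j(c_j)\ge\frac{1-\xi}{N}\sqrt{\frac{\theta BT}{6}}.$$

*Competing scores.* The block size $T_j=|\{t:J_t=j\}|$ is at most $(1+\xi)T/N$ with probability $1-o(1)$, since $T/N\to\infty$. For $c\ne c_j$, the phases $\psi_t(c)$ in block $j$ are never used by the encoder. Conditional on the text, the blocks and the token phases, $S_j(c)$ is therefore a sum of $T_j$ independent uniform variables on $[-\frac12,\frac12)$.

Each has moment generating function $\sinh(\lambda/2)/(\lambda/2)\le e^{\lambda^2/24}$. So the conditional probability that $S_j(c)\ge x$ is at most $e^{-6x^2/T_j}$ for $x>0$. Take $x=(1+\xi)\sqrt{K_0T/(6N)}$. When $T_j\le(1+\xi)T/N$, a union bound shows that some competitor reaches $x$ with probability at most $e^{-\xi K_0}$. Subtracting $x$ from the bound on the true score gives $\mu$. ∎

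*Proof of Theorem 1.* Apply Lemma 2 with $N=1$, $K_0=K$ and $\xi=\eta/4$. Since $(1-\eta/4)(1+\eta)\ge1+\eta/2$, we get $\mu\ge(1+\eta/2)k>k$. If the block is good, Lemma 1 shows that the true payload remains the unique maximizer after any $k$ substitutions. ∎

*Proof of Theorem 2.* Set

$$\ell=\lceil\log_2L\rceil,\qquad N_0=\lceil L/\ell\rceil,\qquad N=\lceil N_0/(1-\rho)\rceil.$$

For large $L$ we have $N\le2^\ell$. Encode the payload with a Reed–Solomon code of length $N$ and dimension $N_0$ over $\Sigma=\mathbb F_{2^\ell}$. Its distance $d_{\rm RS}$ exceeds $\rho N$, and $NK_0=(1+o(1))K/(1-\rho)$. Lemma 2 with $\xi=\eta/4$ gives, for large $L$,

$$\mu\ge(1+\eta/2)\frac{k}{\rho N}.$$

By Markov's inequality, outside an event of probability $o(1)$, the condition $\sum_t\theta_t\ge\theta T$ implies that only $o(N)$ blocks are not good.

On the edited text, the decoder finds a highest-scoring symbol $\hat c_j$ in each block. It sets $\omega_j=\min\{1,G_j/\mu\}$, where $G_j$ is the gap between the two highest scores. We use the following theorem of Forney (1966). For any symbols $\hat c_j$ and weights $\omega_j\in[0,1]$, at most one codeword $c$ satisfies

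$$\sum_j\omega_j\big(2\cdot\mathbf 1\{\hat c_j=c_j\}-1\big)>N-d_{\rm RS}. \tag{8}$$

If it exists, it is found by at most $N$ calls to an errors-and-erasures decoder.

Suppose that a good block receives $e_j$ substitutions. If $\hat c_j=c_j$, then $G_j\ge\mu-e_j$. Otherwise $G_j\le S_j(\hat c_j)-S_j(c_j)\le e_j-\mu$. In either case, its term in (8) is at least $1-e_j/\mu$. Every other block contributes at least $-1$. The sum is therefore at least

$$N-\frac k\mu-o(N)\ \ge\ N-\frac{\rho N}{1+\eta/2}-o(N)\ >\ N-d_{\rm RS}.$$

This holds for every pattern of at most $k$ substitutions. Computing all scores takes $T2^\ell=O(TL)$ evaluations. ∎

**Insertions and deletions.** Index the key by the preceding $n$ tokens, padded at the start of the text. Skip repeated contexts in both embedding and scoring, and count $\theta_t=0$ at those steps. Lemma 2 still holds, because each new context has fresh key entries.

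One insertion, deletion or substitution replaces at most $n+1$ consecutive context–token pairs by at most $n+1$ others. It therefore creates, removes or changes the scored token of at most $2n+2$ contexts. Each such change moves a score difference by at most 1. For fixed $n$, Theorems 1 and 2 thus certify $k$ general edits when $k$ is replaced by $(2n+2)k$ in the budget.

## B PROOF OF THE PACKING INEQUALITY

We use the transport inequality of Marton (1986). If $\nu$ is a product distribution on $n$ coordinates and $\nu'$ is any distribution on the same space, then some coupling of $\nu$ and $\nu'$ has expected Hamming distance at most $\sqrt{nD(\nu'\|\nu)/2}$.

We first show that large likelihood ratios can be removed by changing few tokens.

**Lemma 3 (Truncation).** *Let $q=p(1+u)$ be a distribution and let $0<\gamma\le1$. There is a distribution $q'=p(1+v)$ with*

$$|v|\le\gamma,\qquad\|v\|^2\le(2+\gamma)D(q\|p),\qquad\mathrm{TV}(q,q')\le6D(q\|p)/\gamma.$$

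*Proof.* Put $\bar u=u\mathbf 1\{|u|\le\gamma/2\}$ and $v=\bar u-\mathbb E_p\bar u$. Then $|v|\le\gamma$, and (6) gives $\|v\|^2\le\|\bar u\|^2\le(2+\gamma)D(q\|p)$. Since $\mathbb E_pu=0$,

$$\mathrm{TV}(q,q')=\tfrac12\mathbb E_p|u-v|\le\mathbb E_p|u-\bar u|.$$

Where $|u|>\gamma/2$, (6) gives $\varphi(u)\ge\gamma|u|/6$. This proves the last claim. ∎

For the rest of this appendix, put $\gamma=\varepsilon^4$ and restrict each coordinate to the support of $p_t$. Let $R$ be the law of a sample from $P$ in which each coordinate is independently replaced by $*$ with probability $\gamma$. Write $I(z)$ for the set of erased positions of $z$. The next lemma is the main step.

**Lemma 4 (Independent completion).** *Let $\varepsilon\le1/100$, $\varepsilon^{-4}\le B\le\varepsilon^{12}T$ and $s\in[0,1]$. For every set $A$ with $P(A)\ge e^{-B}$, there is a set $G$ of partially erased texts with*

$$R(G)\ge\frac\varepsilon4\,e^{-s(s+3\varepsilon)B} \tag{9}$$

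*and the following property. For each $z\in G$, there are distributions $p_t(1+g_t)$, $t\in I(z)$, such that*

$$|I(z)|\sum_{t\in I(z)}\|g_t\|^2\le2(1+3\varepsilon)(1-s)^2BT. \tag{10}$$

*Moreover, filling the erased positions of $z$ independently from these distributions gives a text at expected distance at most $128\varepsilon\sqrt{BT}$ from $A$.*

*Proof.* **Step 1: bounded tilts.** Sample $Y\sim P(\cdot\mid A)$ token by token. By the chain rule, the expected sum of its conditional divergences from $p_t$ is at most $B$. At each step, also sample $X_t$ from the truncated distribution of Lemma 3, maximally coupled with $Y_t$. Then

$$\mathbb E\,d(X,A)\le\mathbb E\,d(X,Y)\le6B/\gamma. \tag{11}$$

Write the law of $X_t$ given $X_{<t}$ as $p_t(1+v_t)$. It is an average of truncated distributions, so convexity gives

$$|v_t|\le\gamma,\qquad\sum_t\mathbb E\|v_t\|^2\le(2+\gamma)B. \tag{12}$$

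In particular, $D(\mathcal L(X)\|P)\le3B$, where $\mathcal L$ denotes the law.

**Step 2: biased erasures.** We construct $Z$ from $X$ recursively. Write the law of $X_t$ given $Z_{<t}$ as $p_t(1+\hat v_t)$. Using a fresh coin, set $Z_t=*$ with probability

$$\frac{\gamma+(1-s)\hat v_t(X_t)}{1+\hat v_t(X_t)}, \tag{13}$$

and otherwise set $Z_t=X_t$.

Because $Z_{<t}$ is generated from $X_{<t}$ and independent coins, $\hat v_t=\mathbb E[v_t\mid Z_{<t}]$. Thus (12) also holds for $\hat v_t$, and (13) lies in $[0,1]$. Direct calculation gives

$$\Pr(Z_t=*\mid Z_{<t})=\gamma,\qquad\Pr(Z_t=y\mid Z_{<t})=p_t(y)\big(1-\gamma+s\hat v_t(y)\big), \tag{14}$$

and

$$\mathcal L(X_t\mid Z_{<t},Z_t=*)=p_t(1+g_t),\qquad g_t=(1-s)\hat v_t/\gamma. \tag{15}$$

**Step 3: comparison with a product law.** Let $\nu_z=\bigotimes_t\mathcal L(X_t\mid Z_{\le t}=z_{\le t})$. This is the independent completion of $z$ by the distributions (15). Let $\pi_t(z_t\mid x_t,z_{<t})$ denote the erasure kernel. Then

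$$\Pr(x,z)=\Pr(x)\prod_t\pi_t(z_t\mid x_t,z_{<t}),$$

while Bayes' rule at each step gives

$$\Pr(z)\,\nu_z(x)=\prod_tp_t(x_t)\big(1+\hat v_t(x_t)\big)\,\pi_t(z_t\mid x_t,z_{<t}).$$

The kernels cancel in the ratio. Taking its expected logarithm,

$$\mathbb E\,D\big(\mathcal L(X\mid Z)\,\|\,\nu_Z\big)=D(\mathcal L(X)\|P)-\sum_t\mathbb E\,D\big(p_t(1+\hat v_t)\|p_t\big)\le3B. \tag{16}$$

Let $e(z)$ be the expected distance from a sample of $\nu_z$ to $A$. Both $\mathcal L(X\mid Z=z)$ and $\nu_z$ agree with $z$ outside $I(z)$, so we may apply Marton's inequality on $I(z)$ alone. By (11), (16), Cauchy–Schwarz and $\mathbb E|I(Z)|=\gamma T$,

$$\mathbb E\,e(Z)\le\frac{6B}{\gamma}+\sqrt{\frac{3\gamma BT}{2}}\le8\varepsilon^2\sqrt{BT}. \tag{17}$$

**Step 4: the good set.** Put $\mathcal E=\sum_t\|\hat v_t\|^2$, a function of $Z$. By (12) and Markov's inequality,

$$\Pr\big[\mathcal E\le2(1+\varepsilon)B\big]\ge1-\frac{1+\gamma/2}{1+\varepsilon}\ge\frac\varepsilon2. \tag{18}$$

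Let $\Lambda(z)=\Pr(Z=z)/R(z)$. Each of the following four statements fails with probability at most $\varepsilon/16$.

(i) $e(Z)\le128\varepsilon\sqrt{BT}$. This follows from (17) and Markov's inequality.

(ii) $|I(Z)|\le(1+\varepsilon)\gamma T$. By (14), $|I(Z)|$ is binomial. Chebyshev's inequality bounds the failure probability by $1/(\varepsilon^6T)\le\varepsilon^{10}$.

(iii) $\sum_{t\in I(Z)}\|\hat v_t\|^2\le\gamma\mathcal E+\gamma\varepsilon B$. The martingale $\sum_t(\mathbf 1\{Z_t=*\}-\gamma)\|\hat v_t\|^2$ has variance at most $3\gamma^3B$. The failure probability is at most $3\gamma/(\varepsilon^2B)\le3\varepsilon^6$.

(iv) $\ln\Lambda(Z)\le\dfrac{s^2\mathcal E}{2(1-2\gamma)}+s\varepsilon B$. This is trivial if $s=0$. Otherwise put $a_t=s\hat v_t/(1-\gamma)$. By (14),

$$\ln\Lambda(Z)=\sum_{t\notin I(Z)}\ln\big(1+a_t(Z_t)\big).$$

Given $Z_{<t}$, the contribution of step $t$ has mean

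$$(1-\gamma)\,\mathbb E_{p_t}\varphi(a_t)\le\frac{s^2\|\hat v_t\|^2}{2(1-2\gamma)},$$

by (6). Since $(1+a)\ln^2(1+a)\le a^2$, its conditional second moment is at most $2s^2\|\hat v_t\|^2$. The centered sum thus has variance at most $6s^2B$. The failure probability is at most $6/(\varepsilon^2B)\le6\varepsilon^2\le\varepsilon/16$.

Let $G$ be the set on which the event in (18) and (i)–(iv) all hold. Then $\Pr(Z\in G)\ge\varepsilon/4$. On $G$, (iv) gives $\ln\Lambda\le s(s+3\varepsilon)B$, which proves (9). By (ii), (iii) and (15), the left side of (10) is at most $(1+\varepsilon)(2+3\varepsilon)(1-s)^2BT$, which proves (10). The distance claim is (i). ∎

*Proof of Theorem 3.* The sets are disjoint, so $B\ge K\ge\varepsilon^{-4}$. Put

$$\lambda=\ln(4/\varepsilon^2),\qquad s=\max\Big\{0,\ \sqrt{(K-\lambda)/B}-3\varepsilon\Big\}.$$

Since $\lambda\le\varepsilon^2K$, this choice satisfies

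$$s(s+3\varepsilon)B\le K-\lambda,\qquad1-s\le1-\sqrt{K/B}+4\varepsilon. \tag{19}$$

Apply Lemma 4 to each set. By (9) and (19), the resulting sets $G$ have total $R$-measure at least $1/\varepsilon$. Hence one text $z$ belongs to $r\ge1/\varepsilon$ of them. Call the corresponding original sets $A_1,\dots,A_r$, write $g_t^i$ for their tilts, and put $I=I(z)$.

For $i\ne j$, couple the two completions of $z$ maximally in each coordinate. The triangle inequality gives

$$\Delta\le256\varepsilon\sqrt{BT}+\frac12\sum_{t\in I}\mathbb E_{p_t}|g_t^i-g_t^j|. \tag{20}$$

We average using the classical bound on Gini's mean difference. For real numbers $x_1\le\dots\le x_r$,

$$\frac1{r^2}\sum_{i,j}|x_i-x_j|=\frac2{r^2}\sum_i(2i-r-1)x_i\le\frac2{\sqrt3}\Big(\frac1r\sum_ix_i^2\Big)^{1/2}, \tag{21}$$

by Cauchy–Schwarz and $\sum_i(2i-r-1)^2\le r^3/3$.

Sum (20) over $i\ne j$ and divide by $r^2$. Apply (21) at each position and token, then Cauchy–Schwarz, then (10):

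$$\begin{aligned}
(1-\varepsilon)\Delta&\le256\varepsilon\sqrt{BT}+\frac1{\sqrt3}\Big(\frac1r\sum_i|I|\sum_{t\in I}\|g_t^i\|^2\Big)^{1/2}\\
&\le256\varepsilon\sqrt{BT}+(1-s)\sqrt{\frac{2(1+3\varepsilon)BT}{3}}.
\end{aligned}$$

Substituting (19) and using $\varepsilon\le1/100$ gives (5). ∎

## C FROM PACKINGS TO WATERMARKS

**Certified sets.** Suppose that $D(Q\|P)\le B$ for every key and payload, and that certification fails with probability $\zeta\to0$. Fix a key whose average failure probability is at most $\zeta$. Let $A_m$ be the set of texts whose entire radius-$k$ ball decodes to $m$. Distinct sets $A_m$ are more than $2k$ apart.

Call $m$ *reliable* if its failure probability is at most $\sqrt\zeta$. By Markov's inequality, at least a fraction $1-\sqrt\zeta$ of payloads are reliable. Data processing gives $B\ge Q(A_m)\ln(1/P(A_m))-\ln2$. Hence every reliable $m$ satisfies

$$P(A_m)\ge e^{-B'},\qquad B'=\frac{B+\ln2}{1-\sqrt\zeta}. \tag{22}$$

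Disjointness forces $B'\ge K-\ln2\to\infty$, so $B'=(1+o(1))B$.

*Proof of Theorem 4(a).* For the lower bound, we may assume $B\le B_\star=o(T)$. Apply Theorem 3 to the reliable sets, with $K'=K-\ln2$, $B'$, $\Delta=2k$ and

$$\varepsilon=\max\{(K')^{-1/4},(B'/T)^{1/12}\}\to0.$$

Dividing (5) by $\sqrt{2T/3}$ gives

$$\sqrt{K'}+k\sqrt{6/T}\le(1+o(1))\sqrt B.$$

For the upper bound, $\theta_t\ge1-\max_yp_t(y)\to1$. Theorem 1 therefore applies with any fixed $\theta<1$. ∎

*Proof of Theorem 4(b).* The upper bound is Theorem 1. For the lower bound, we may assume $B\le B_\star/\theta$. Since $L=o(k)$ and $k=o(T)$, we have $B_\star=o(k)$. Put $\gamma=\sqrt{B_\star/k}\to0$, and fix $\theta'\in(\theta,1)$.

Draw a random model, independently at each prefix. With probability $\theta'$, the next-token distribution is the uniform distribution $p^\circ$. Otherwise it is a point mass at a uniformly random token. Along the generated path these choices are independent, so $\sum_t\theta_t\ge\theta T$ with probability $1-o(1)$. By universality, $Y$ is $k$-certified with probability $1-o(1)$.

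Generate a second text $X$ alongside $Y$. At a point-mass step, (2) forces $q_t=p_t$, and we set $X_t=Y_t$. At a uniform step, draw $X_t$ from the truncation of $q_t$ given by Lemma 3, maximally coupled with $Y_t$. Then

$$\mathbb E\,d(X,Y)\le6B/\gamma=o(k).$$

Hence $X$ is $k'$-certified with probability $1-o(1)$, for some $k'=(1-o(1))k$.

Now fix the key and payload, and average over the model. Let $p^\circ(1+v_t)$ be the truncation of the distribution that the encoder would use if step $t$ were uniform. By causality, $v_t$ is determined by the history before step $t$. Given that history, $X_t$ has law $p^\circ(1+\theta'v_t)$. The chain rule, convexity and (6) give

$$D\big(\mathcal L(X)\,\|\,(p^\circ)^{\otimes T}\big)\le\frac{\theta'^2}{2(1-\gamma)}\sum_t\mathbb E\|v_t\|^2.$$

Each step is uniform with conditional probability $\theta'$, so (2) and Lemma 3 give

$$B\ge\frac{\theta'}{2+\gamma}\sum_t\mathbb E\|v_t\|^2.$$

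Thus $X$, with the same decoder, is a watermark for the uniform product model with divergence at most $(1+o(1))\theta'B$. Part (a) yields $\theta'B\ge(1-o(1))B_\star$. Let $\theta'\downarrow\theta$. ∎

*Proof of Proposition 5.* Use the key and sets from (22). Let $W_j$ be the set of positions whose score depends on symbol $j$. Each position lies in at most $w$ of these sets, so $\sum_j|W_j|\le wT$.

For reliable $m$, let $D_j(m)$ be the divergence between the marginals on $W_j$ of $P(\cdot\mid A_m)$ and $P$. Since $P$ is a product, convexity bounds $D_j(m)$ by the sum over $t\in W_j$ of the chain-rule terms of $D(P(\cdot\mid A_m)\|P)$. Hence $\sum_jD_j(m)\le wB'$.

Suppose that reliable payloads $m,m'$ differ only in symbol $j$. The decoder's preference between them depends only on the tokens in $W_j$. If texts in $A_m$ and $A_{m'}$ differed in at most $2k$ of those positions, then $k$ substitutions in each would make them agree on $W_j$. One of the two would then be decoded incorrectly, a contradiction. Applying Marton's inequality twice on $W_j$ therefore gives

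$$2k\le\sqrt{|W_j|D_j(m)/2}+\sqrt{|W_j|D_j(m')/2}.$$

Choose $m$, $j$ and the replacement symbol uniformly. Both payloads are reliable with probability at least $1-2\sqrt\zeta$. Averaging and applying Cauchy–Schwarz,

$$(1-2\sqrt\zeta)\,k\le\frac wN\sqrt{\frac{B'T}{2}}.$$

Since $B'=(1+o(1))B$, the proposition follows. ∎
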